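\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Algorithm}{Algorithm}

\def\ep{\hbox{ }\hfill$\Box$\medskip}
\def\pf{\noindent{\bf Proof.} }
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\cl{\operatorname{cl}}

\begin{document}
\title{Optimal Global Convergence Constants of the Power Method for Nonnegative Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine optimal constants for the global linear convergence of the power method. Consider a strictly nonnegative tensor with a positive eigenvector, and let $0<\theta<1$. We show that $M$ steps reduce an explicit exponential function of Hilbert's distance to this eigenvector by the factor $\theta$, {\it from every positive starting point}, if and only if the $M$-th power of the linearization {\it at the eigenvector} has Dobrushin coefficient at most $\theta$. For every weakly irreducible tensor of order $m$ and dimension $n\geq2$ with a positive diagonal shift, this gives the factor $1-(m-1)^{1-n}\kappa^{-N}$ for each $n-1$ steps. Here $\kappa$ is the ratio of the spectral radius of the shifted tensor to its least positive entry, and $N=\sum_{l=0}^{n-2}(m-1)^l$. For $n\geq3$ the exponent $N$ cannot be lowered, while the best exponent for irreducible tensors is $n-1$. Finally, we refine the partition algorithm of Hu, Huang and Qi. For {\it every nonnegative tensor}, the new algorithm converges R-linearly to a nonnegative Perron vector and, at an explicit rate, to the spectral radius. \vspace{3mm}

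\noindent {\bf Key words:}\hspace{2mm} Nonnegative tensor, spectral radius, power method, Dobrushin coefficient, convergence rate, partition \vspace{3mm}

\noindent {\bf AMS subject classifications:}\hspace{2mm} 15A18; 15A69; 47H07; 65F15
\end{abstract}

\section{Introduction}

The power method for the spectral radius of a nonnegative tensor was introduced by Ng, Qi and Zhou \cite{nqz}, and its shifted form by Liu, Zhou and Ibrahim \cite{lzi}. Friedland, Gaubert and Han \cite{fgh} proved its convergence for weakly primitive tensors and gave its asymptotic rate. Hu, Huang and Qi \cite{hhq} proved that, for a weakly irreducible tensor, the iterates of the shifted method satisfy
\begin{equation}\label{old}
d(x^{(k)},x^*)\leq\theta^{\frac kM-1}\,d(x^{(0)},x^*),\qquad k\geq1,
\end{equation}
for some $\theta\in(0,1)$ and some integer $M$. Here $x^*$ is the positive eigenvector and $d$ is Hilbert's projective metric. Combining \eqref{old} with a partition into weakly irreducible blocks, they obtained a convergent algorithm for the spectral radius of any nonnegative tensor. It also yields an eigenvector if the tensor is weakly irreducible or symmetric.

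The constants in \eqref{old} are not specified. They come from a theorem of Nussbaum \cite{n88}, whose rate deteriorates as $x^{(0)}$ moves away from $x^*$; see \cite[Section 5]{fgh}. Linear rates have been worked out under further assumptions on the pattern of positive entries: for essentially positive tensors \cite{zq}, weakly positive tensors \cite{zqx} and weakly irreducible quasi-positive tensors \cite{lc}. Lins \cite{lins} proved R-linear convergence of the shifted method whenever a positive eigenvector exists, without explicit global constants. Hu and Qi \cite{hq} characterized the tensors having such an eigenvector and gave an algorithm for finding it. Friedland and Gaubert \cite{fg} showed that the ellipsoid method approximates the spectral radius of a weakly irreducible tensor in polynomial time. Our subject is the power method itself.

In Section 2, we prove a contraction theorem for all strictly nonnegative tensors. It is known that the Lipschitz constant of a map in Hilbert's metric is a supremum of Dobrushin coefficients of its derivatives over {\em all} points \cite{n94,gq}. We show that, once $d$ is replaced by a suitable exponential of $d$, the derivative at {\em one} point determines exactly how strongly the orbit of that point attracts all the others.

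In Section 3, we use this theorem to find all pairs $(\theta,M)$ for which the power method contracts globally in this sense. In Section 4, we obtain explicit constants for every weakly irreducible tensor, including constants for \eqref{old} which do not depend on $x^{(0)}$. We also determine the exact worst-case exponent of the rate, both for weakly irreducible and for irreducible tensors. In Section 5, we give an algorithm which converges R-linearly to the spectral radius and to a nonnegative eigenvector of an arbitrary nonnegative tensor. Some final remarks are made in Section 6.

\medskip

We use the following notation. Tensors have order $m\geq2$ and dimension $n$, and
\[
r:=m-1,\qquad [n]:=\{1,\ldots,n\}.
\]
The identity tensor is $E$, the vector of ones is $\one$, and $\R^n_{++}$ is the set of positive vectors. Powers $x^{[p]}$, quotients, logarithms and exponentials of vectors are taken componentwise. Let
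\[
(Tx^{r})_i:=\sum_{i_2,\ldots,i_m=1}^nT_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}.
\]
An eigenpair is a solution of $Tx^r=\lambda x^{[r]}$ with $x\neq0$, and the spectral radius $\rho(T)$ is the largest modulus of an eigenvalue. A {\em Perron vector} is a nonnegative eigenvector for $\rho(T)$. For nonempty $J\subseteq[n]$, $T_J$ is the principal subtensor indexed by $J$.

Let $T$ be nonnegative. Its {\em graph} has an arc $i\to j$ if $T_{ii_2\ldots i_m}>0$ for some indices with $j\in\{i_2,\ldots,i_m\}$. The tensor is {\em weakly irreducible} if this graph is strongly connected \cite{fgh}. It is {\em irreducible} if for each nonempty proper $J\subset[n]$ there is a positive entry $T_{ii_2\ldots i_m}$ with $i\notin J$ and $i_2,\ldots,i_m\in J$ \cite{cpz}. It is {\em strictly nonnegative} if $F_T(x):=(Tx^r)^{[1/r]}$ is positive for all $x>0$ \cite{hhq}. For $x,y\in\R^n_{++}$, put
\[
d(x,y):=\max_{i,j}\log\frac{x_iy_j}{y_ix_j},\qquad
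\alpha_T(x):=\max_i\frac{(Tx^r)_i}{x_i^r},\qquad
\beta_T(x):=\min_i\frac{(Tx^r)_i}{x_i^r}.
\]
The power method iterates $F_T$, and our question is: {\em how fast does it converge from an arbitrary positive vector?}

\section{A contraction theorem for strictly nonnegative tensors}

In this section, we compare the iterates of a tensor map with their linearization along one orbit. We begin with the known results used in this paper.

\begin{Theorem}\label{pf}
Let $T$ be a nonnegative tensor.
\begin{itemize}
\item[(i)] {\rm(\cite[Theorem 2.3]{yy})} $T$ has a Perron vector. Consequently, $\rho(T+\sigma E)=\rho(T)+\sigma$ for $\sigma\geq0$.
\item[(ii)] {\rm(\cite[Section 2]{hhq})} $\rho(T_J)\leq\rho(T)$ for each nonempty $J\subseteq[n]$.
\item[(iii)] {\rm(See \cite[Theorem 2]{hq})} If $T$ has a positive eigenvector, then its eigenvalue is $\rho(T)$, and $\beta_T(x)\leq\rho(T)\leq\alpha_T(x)$ for all $x>0$.
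\item[(iv)] {\rm(\cite[Theorem 4.1]{fgh})} If $T$ is weakly irreducible, then it has a positive eigenvector, which is unique up to scaling.
\end{itemize}
\end{Theorem}

The {\em Dobrushin coefficient} of a row stochastic matrix $Q$ is
\[
\tau(Q):=\frac12\max_{i,j}\sum_{l=1}^n|Q_{il}-Q_{jl}|
=\max_{i,j}\max_{J\subseteq[n]}\sum_{l\in J}(Q_{il}-Q_{jl}).
\]
If all entries in some column of $Q$ are at least $\delta$, then $\tau(Q)\leq1-\delta$. Moreover, $\tau$ is the norm of $Q$ on $\R^n/\R\one$, equipped with the norm $\max_iw_i-\min_iw_i$; see \cite{sen}.

In the rest of this section, $A$ is a strictly nonnegative tensor and $F:=F_A$.

\begin{Definition}
For $y\in\R^n_{++}$, let
\[
\pi_{ii_2\ldots i_m}(y):=\frac{A_{ii_2\ldots i_m}y_{i_2}\cdots y_{i_m}}{(Ay^r)_i}.
\]
The {\em linearization} of $A$ at $y$ is the row stochastic matrix $P(y)$ given by
\begin{equation}\label{defP}
(P(y)w)_i:=\sum_{i_2,\ldots,i_m=1}^n\pi_{ii_2\ldots i_m}(y)\,\frac{w_{i_2}+\cdots+w_{i_m}}{r},\qquad w\in\R^n.
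\end{equation}
We write $P^{(k)}(y):=P(F^{k-1}(y))\cdots P(F(y))P(y)$.
\end{Definition}

By the chain rule, $P^{(k)}(y)$ is the Jacobian matrix of $\log\circ F^k\circ\exp$ at $\log y$. Scaling $y$ does not change it. Hence $P^{(k)}(y)=P(y)^k$ if $y$ is an eigenvector. In that case, $\pi(y)$ is the stochastic tensor associated with $A$ by Yang and Yang \cite{yy2}.

\begin{Definition}
For $\theta\in(0,1)$ and $x,y\in\R^n_{++}$, let
\[
\Phi_\theta(x,y):=e^{\,r\,s(\theta)\,d(x,y)}-1,\qquad
s(\theta):=\begin{cases}\dfrac1{4\theta(1-\theta)},&\theta<\frac12,\\[2mm] 1,&\theta\geq\frac12.\end{cases}
\]
For $\theta\geq\frac12$ this function does not depend on $\theta$, and we denote it by $\Phi$.
\end{Definition}

The first lemma combines two standard properties of $F$: convexity in logarithmic coordinates, an idea going back to Kingman \cite{k}, and concavity in the coordinates $x^{[r]}$. Its use for us is that the two bounds involve the same matrix, however large $k$ is.

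\begin{Lemma}\label{sandwich}
Let $x,y\in\R^n_{++}$ and $w^{(k)}:=r\log\left(F^k(x)/F^k(y)\right)$. Then, for all $k\geq1$,
\[
P^{(k)}(y)\,w^{(0)}\leq w^{(k)}\leq\log\left(P^{(k)}(y)\exp w^{(0)}\right).
\]
In particular, every component of $w^{(k)}$ lies between the least and the largest component of $w^{(0)}$, and $F$ is nonexpansive for $d$.
\end{Lemma}

\pf The definition of $\pi$ gives
\begin{equation}\label{step}
\exp w^{(k+1)}_i=\sum_{i_2,\ldots,i_m=1}^n\pi_{ii_2\ldots i_m}(F^k(y))\exp\frac{w^{(k)}_{i_2}+\cdots+w^{(k)}_{i_m}}{r}.
\end{equation}
Jensen's inequality for the weights $\pi$ yields $w^{(k+1)}\geq P(F^k(y))w^{(k)}$. The arithmetic-geometric mean inequality, applied to each term, yields $\exp w^{(k+1)}\leq P(F^k(y))\exp w^{(k)}$. Both inequalities can be iterated, because the matrices are nonnegative. \ep

We thus have to compare an arithmetic mean with a geometric mean taken with different weights. For equal weights, this problem was solved by Specht \cite{sp}. Put
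\[
L_a(t):=\log\left(1+a(e^t-1)\right),\qquad a\in[0,1].
\]

\begin{Lemma}\label{scalar}
Let $\theta\in(0,1)$, $s:=s(\theta)$ and $w\in[0,W]^n$. If $p,q$ are probability vectors with $\frac12\sum_l|p_l-q_l|\leq\theta$, then
\begin{equation}\label{means}
\log\sum_{l=1}^np_le^{w_l}-\sum_{l=1}^nq_lw_l\leq\frac1sL_\theta(sW).
\end{equation}
\end{Lemma}

\pf We may assume $W>0$. Let $a:=\max\{\theta,\sum_lp_lw_l/W\}\in[\theta,1]$. Convexity of the exponential gives $\log\sum_lp_le^{w_l}\leq L_a(W)$. Also,
\[
\sum_lq_lw_l\geq\max\Big\{0,\sum_lp_lw_l-\theta W\Big\}=(a-\theta)W.
\]
So it is enough to prove
\begin{equation}\label{bern}
L_a(W)-aW\leq\frac1sL_\theta(sW)-\theta W.
\end{equation}
By continuity we may assume $a<1$. The two sides of \eqref{bern} are the integrals over $[0,W]$ of
\[
f(t):=L_a'(t)-a\quad\mbox{and}\quad g(t):=L_\theta'(st)-\theta .
\]
These are increasing bijections from $[0,\infty)$ onto $[0,1-a)$ and $[0,1-\theta)$, respectively. With $v(u):=u(1-u)$, they satisfy $f'=v(a+f)$ and $g'=s\,v(\theta+g)$. Hence, for $0\leq b<1-a$,
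\[
f^{-1}(b)=\int_0^b\frac{du}{v(a+u)},\qquad g^{-1}(b)=\int_0^b\frac{du}{s\,v(\theta+u)}.
\]
We claim that $v(a+u)\leq s\,v(\theta+u)$ for $0\leq u<1-a$. If $\theta+u\geq\frac12$, this holds because $v$ decreases on $[\frac12,1]$ and $s\geq1$. If $\theta+u<\frac12$, then
\[
s\,v(\theta+u)\geq s\,v(\theta)=\tfrac14\geq v(a+u).
\]
Therefore $g^{-1}\leq f^{-1}$ on $[0,1-a)$. This means $f\leq g$, and \eqref{bern} follows. \ep

\begin{Theorem}\label{main}
Suppose that $A$ is a strictly nonnegative tensor, $y\in\R^n_{++}$, $M$ is a positive integer and $\theta\in(0,1)$. Then
\begin{equation}\label{contr}
\Phi_\theta\left(F^M(x),F^M(y)\right)\leq\theta\,\Phi_\theta(x,y)\qquad\mbox{for all }x\in\R^n_{++}
\end{equation}
if and only if $\tau(P^{(M)}(y))\leq\theta$.
\end{Theorem}

\pf Write $Q:=P^{(M)}(y)$ and $s:=s(\theta)$. Suppose that $\tau(Q)\leq\theta$. Let $W:=r\,d(x,y)$, and scale $x$ so that $w^{(0)}\in[0,W]^n$. Apply the upper bound of Lemma \ref{sandwich} to a component $i$, the lower bound to a component $j$, and Lemma \ref{scalar} to the rows $i$ and $j$ of $Q$. We get
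\[
r\,d\left(F^M(x),F^M(y)\right)=\max_{i,j}\left(w^{(M)}_i-w^{(M)}_j\right)\leq\frac1sL_\theta(sW),
\]
which is equivalent to \eqref{contr}.

Conversely, suppose that \eqref{contr} holds. Let $\one_J$ be the indicator vector of a nonempty proper subset $J$, and let $x:=\exp(\log y+t\one_J)$ with $t>0$. Then $d(x,y)=t$ and
\[
\log\left(F^M(x)/F^M(y)\right)=tQ\one_J+O(t^2).
\]
Dividing \eqref{contr} by $rst$ and letting $t\to0$, we obtain $(Q\one_J)_i-(Q\one_J)_j\leq\theta$ for all $i,j$. Hence $\tau(Q)\leq\theta$. \ep

For tensors of order at least three, the constant in the definition of $\Phi_\theta$ is the least possible one, even if all entries are positive.

\begin{Proposition}\label{gauge}
Let $m\geq3$, $\theta\in(0,1)$ and $0<s<s(\theta)$. There exist a positive tensor $A$ of order $m$ with eigenvector $y=\one$, and an integer $M$, such that $\tau(P(y)^M)\leq\theta$ but \eqref{contr} fails when $s(\theta)$ is replaced by $s$.
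\end{Proposition}

\pf Let $x_1^r=e^W$ and $x_i=1$ for $i\neq1$. We need $r\,d(F^M(x),\one)$ to exceed
\begin{equation}\label{taylor}
\frac1sL_\theta(sW)=\theta W+\frac{s\theta(1-\theta)}2W^2+O(W^3).
\end{equation}
We first construct nonnegative tensors with $A\one^r=\one$ and $\tau(P(\one)^M)=\theta'$.

If $\theta\geq\frac12$, take $n=2$, $M=1$ and $Ax^r=(\theta'x_1^r+(1-\theta')x_2^r,\;x_2^r)^T$. Then
\[
r\,d(F(x),\one)=L_{\theta'}(W)=\theta'W+\frac{\theta'(1-\theta')}2W^2+O(W^3).
\]

If $\theta<\frac12$, take a complete $r$-ary tree of height $M$. Label a proportion $q<\frac12$ of its leaves by $1$ and the other leaves by $2$. The indices of $A$ are $1$, $2$ and the internal nodes of the tree. Let $(Ax^r)_1=(Ax^r)_2=(x_1^r+x_2^r)/2$. For an internal node $i$, let $(Ax^r)_i$ be the product of the variables of its $r$ children. Then $F^M(x)^{[r]}$ equals $x_1^{rq}x_2^{r(1-q)}$ at the root and $(x_1^r+x_2^r)/2$ at every other index. Thus $\theta'=\frac12-q$ and
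\[
r\,d(F^M(x),\one)=L_{1/2}(W)-\left(\tfrac12-\theta'\right)W=\theta'W+\frac18W^2+O(W^3).
\]

In both cases, the expression obtained, evaluated at $\theta'=\theta$, exceeds \eqref{taylor} for some small $W>0$. Fix this $W$. The strict inequality persists for $\theta'<\theta$ close to $\theta$. Such a $\theta'$ is available in the second case because $r\geq2$ and $M$ is arbitrary. Finally, replace each entry $a$ of $A$ by $(1-\varepsilon)a+\varepsilon n^{-r}$. This preserves $A\one^r=\one$ and, for small $\varepsilon>0$, both strict inequalities. \ep

Since $y$ need not be an eigenvector, Theorem \ref{main} also gives estimates in terms of computed quantities only.

\begin{Corollary}
Suppose that $A$ is strictly nonnegative, $y\in\R^n_{++}$ and $\theta:=\max\{\frac12,\tau(P^{(M)}(y))\}<1$. Let $z:=F^M(y)$. Then
\[
\frac{\alpha_A(z)}{\beta_A(z)}-1\leq\theta\left(\frac{\alpha_A(y)}{\beta_A(y)}-1\right).
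\]
If, in addition, $h:=e^{r\,d(y,z)}<1/\theta$, then every positive eigenvector $x^*$ of $A$ satisfies $\Phi(x^*,y)\leq(h-1)/(1-\theta h)$.
\end{Corollary}

\pf Since $\Phi(F(y),y)=\alpha_A(y)/\beta_A(y)-1$, the first claim is \eqref{contr} with $x=F(y)$. The triangle inequality for $d$ and \eqref{contr} with $x=x^*$ give $1+\Phi(x^*,y)\leq h\left(1+\theta\Phi(x^*,y)\right)$, which proves the second claim. \ep

\section{Optimal constants for the global convergence of the power method}

We now apply Theorem \ref{main} to the method of \cite{nqz,fgh,hhq}.

\begin{Algorithm}\label{power} (Power method for a strictly nonnegative tensor $A$)
\begin{description}
\item[Step 0] Take any $x^{(0)}\in\R^n_{++}$ and set $k:=0$.
\item[Step 1] Evaluate $A(x^{(k)})^r$, and record $\alpha_A(x^{(k)})$ and $\beta_A(x^{(k)})$.
\item[Step 2] Set $x^{(k+1)}:=F_A(x^{(k)})/\one^TF_A(x^{(k)})$, increase $k$ by one and return to Step 1.
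\end{description}
\end{Algorithm}

\begin{Theorem}\label{conv}
Suppose that $A$ is a strictly nonnegative tensor with a positive eigenvector $x^*$, and let $P:=P(x^*)$. Let $\theta\in(0,1)$ and let $M$ be a positive integer.
\begin{itemize}
\item[(i)] The iterates of Algorithm \ref{power} satisfy
\begin{equation}\label{new}
\Phi_\theta(x^{(k)},x^*)\leq\theta^{\lfloor k/M\rfloor}\,\Phi_\theta(x^{(0)},x^*)
\end{equation}
for all $x^{(0)}\in\R^n_{++}$ and all $k\geq0$ if and only if $\tau(P^M)\leq\theta$.
\item[(ii)] For all $k$, we have $\beta_A(x^{(k)})\leq\rho(A)\leq\alpha_A(x^{(k)})$ and
\[
\log\frac{\alpha_A(x^{(k)})}{\beta_A(x^{(k)})}\leq2r\,d(x^{(k)},x^*)\leq2\Phi(x^{(k)},x^*).
\]
\item[(iii)] If $\tau(P^M)\leq\frac12$ and $0<\varepsilon<1$, then $\Phi(x^{(k)},x^*)\leq\varepsilon$ for all
\[
k\geq M\left\lceil\frac{r\,d(x^{(0)},x^*)+\log(1/\varepsilon)}{\log2}\right\rceil .
\]
\end{itemize}
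\end{Theorem}

\pf Scaling an argument does not change $\Phi_\theta$, and $P^{(M)}(x^*)=P^M$. So (i) follows from Theorem \ref{main} with $y=x^*$ and the nonexpansiveness of $F_A$.

If $ax^*\leq x\leq bx^*$ with $\log(b/a)=d(x,x^*)$, then monotonicity gives
\[
\rho(A)(a/b)^r\leq\frac{(Ax^r)_i}{x_i^r}\leq\rho(A)(b/a)^r,\qquad i\in[n].
\]
Together with Theorem \ref{pf}(iii), this proves (ii). Finally, (iii) follows from (i) and $\Phi(x^{(0)},x^*)\leq e^{r\,d(x^{(0)},x^*)}$. \ep

\begin{Remark}
(i) The least number of steps which halves $\Phi(\cdot,x^*)$ on the whole cone is {\bf exactly} the mixing time $\min\{M\;|\;\tau(P^M)\leq\frac12\}$ of the Markov chain $P$. No factor depending on the dimension, the entries or the starting point is lost. For the shifted adjacency tensor of a connected regular uniform hypergraph, $x^*=\one$ and $P$ is a lazy random walk on the hypergraph.

(ii) Let $A$ be weakly primitive, that is, let $P$ be primitive. By Gelfand's formula, the infimum of $\theta^{1/M}$ over the admissible pairs is the second largest modulus of an eigenvalue of $P$. So the global estimates \eqref{new} come arbitrarily close to the asymptotic rate in \cite[Corollary 5.2]{fgh}. The price is a larger $s(\theta)$, which cannot be avoided in general by Proposition \ref{gauge}.
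\end{Remark}

\section{Explicit and sharp rates for weakly irreducible tensors}

In this section, $T$ is weakly irreducible, $n\geq2$, and $A:=T+\sigma E$ with $\sigma>0$. The choice in \cite{hhq} is $\sigma=1$. Let $x^*$ be the positive eigenvector and let $\mu$ be the least positive entry of $A$. Put
\begin{equation}\label{const}
\kappa:=\frac{\rho(A)}{\mu},\qquad N:=1+r+\cdots+r^{n-2},\qquad\delta:=r^{1-n}\kappa^{-N}.
\end{equation}
Each row of $A$ has at least two positive entries. By Theorem \ref{pf}(iii), $2\leq\kappa\leq\alpha_A(\one)/\mu$. So an upper bound for $\kappa$ can be read from the entries, and $\delta\leq\frac12$.

\begin{Lemma}\label{column}
Let $P:=P(x^*)$. Then $d(\one,x^*)\leq N\log\kappa$ and $\tau(P^{n-1})\leq1-\delta$. If $T$ is irreducible, then $\tau(P^{n-1})\leq1-\kappa^{1-n}$.
\end{Lemma}

\pf Write $x:=x^*$. Scale it and number the indices so that $1=x_1\leq\cdots\leq x_n$. If $i\to j$ is an arc, then one of the terms of $(Ax^r)_i=\rho(A)x_i^r$ contains $x_j$ and is at least $\mu x_j$. Therefore
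\begin{equation}\label{arc}
x_j\leq\kappa x_i^r\quad\mbox{and}\quad P_{ij}\geq\frac{x_j}{x_i}\cdot\frac1{rc_i},\qquad\mbox{where }c_i:=\kappa x_i^{r-1}.
\end{equation}
For each $l<n$, some arc leaves $\{1,\ldots,l\}$. Hence $x_{l+1}\leq\kappa x_l^r$, which gives $x_n\leq\kappa^N$ and proves the first claim. It also gives $c_{l+1}\leq c_l^r$. Since $c_1=\kappa$, we obtain $c_1\cdots c_{n-1}\leq\kappa^N$.

Let $i\in[n]$. Take a simple path from $i$ to $n$, and extend it to a walk of length $n-1$ by loops at $n$. The number of these loops equals the number of indices which are not on the path, and $P_{nn}\geq1/\kappa\geq1/(rc_l)$ for every $l$. Along the path, the ratios in \eqref{arc} telescope. Thus
\[
(P^{n-1})_{in}\geq\frac{x_n}{x_i}\prod_{l=1}^{n-1}\frac1{rc_l}\geq\delta ,
\]
and the second claim follows.

Now let $T$ be irreducible. Adding one index at a time, we find sets $\{n\}=J_0\subset J_1\subset\cdots\subset J_{n-1}=[n]$ such that each $i\in J_{k+1}$ has a positive entry $A_{ii_2\ldots i_m}$ with $i_2,\ldots,i_m\in J_k$. For $i\in J_k$, the diagonal entry serves. We claim that
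\[
x_i^r(P^k)_{in}\geq\kappa^{-k}x_n^r\qquad\mbox{for all }i\in J_k.
\]
This is clear for $k=0$. If it holds for $k$ and $i\in J_{k+1}$, then \eqref{defP} and the arithmetic-geometric mean inequality give
\[
x_i^r(P^{k+1})_{in}\geq\frac{x_{i_2}\cdots x_{i_m}}{\kappa r}\sum_{l=2}^m(P^k)_{i_ln}
\geq\frac1\kappa\prod_{l=2}^m\left(x_{i_l}^r(P^k)_{i_ln}\right)^{1/r}\geq\kappa^{-k-1}x_n^r.
\]
For $k=n-1$, the claim shows that $(P^{n-1})_{in}\geq\kappa^{1-n}$ for all $i$. \ep

\begin{Theorem}\label{explicit}
Suppose that $T$ is a weakly irreducible nonnegative tensor with $n\geq2$, and that Algorithm \ref{power} is applied to $A=T+\sigma E$, $\sigma>0$. Then the following hold for all $x^{(0)}\in\R^n_{++}$ and $k\geq0$.
\begin{itemize}
\item[(i)] $\Phi(x^{(k+n-1)},x^*)\leq(1-\delta)\,\Phi(x^{(k)},x^*)$.
\item[(ii)] With $B:=2(n-1)r^{n-1}(rN+1)\log\kappa$,
\[
d(x^{(k+n-1)},x^*)\leq\left(1-\frac{\delta}{1+B}\right)d(x^{(k)},x^*).
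\]
In particular, \eqref{old} holds with $M=n-1$ and $\theta=1-\delta/(1+B)$.
\end{itemize}
If $T$ is irreducible, then $\delta$ may be replaced by $\kappa^{1-n}$ in both statements.
\end{Theorem}

\pf The argument is the same for both values of $\delta$. Since $1-\delta\geq\frac12$, (i) follows from Lemma \ref{column} and Theorem \ref{conv}(i).

For (ii) we may take $k=0$. Put $W:=r\,d(x^{(0)},x^*)$ and $W':=r\,d(x^{(n-1)},x^*)$. If $W\leq B$, then (i) and the inequality $1-e^{-W}\geq W/(1+W)$ give
\[
W'\leq W+\log\left(1-\delta(1-e^{-W})\right)\leq W-\frac{\delta W}{1+W}\leq\left(1-\frac\delta{1+B}\right)W.
\]

Let $W>B$. Use the notation of Lemma \ref{sandwich} with $x=x^{(0)}$ and $y=x^*$, scaled so that $\min_iw_i^{(0)}=0$. Then $w^{(l)}\in[0,W]^n$ for all $l$. By Lemma \ref{column}, every positive entry of $\pi(x^*)$ is at least $e^{-c}$, where $c:=(rN+1)\log\kappa$. So \eqref{step} implies $w_i^{(l+1)}\geq w_j^{(l)}/r-c$ for each arc $i\to j$ of $A$. From every index there is a walk of length exactly $n-1$ to an index $j$ with $w_j^{(0)}=W$. Hence $\min_iw_i^{(n-1)}\geq r^{1-n}W-(n-1)c$. Since $(n-1)c=\frac12r^{1-n}B$, we obtain
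\[
W'\leq\left(1-\tfrac12r^{1-n}\right)W.
\]
Finally, $c\geq2\log2>1$, so $B\geq2r^{n-1}$ and $\frac12r^{1-n}\geq\delta/(1+B)$. The statement on \eqref{old} follows by iteration and nonexpansiveness. \ep

For $m\geq3$, the number $1/\delta$ is doubly exponential in $n$. We now show that this reflects the true behavior of the method. The first $n-2$ rows of the next tensor force a doubly exponential spread of the Perron vector, a phenomenon pointed out by Friedland and Gaubert \cite[Section 8.3]{fg}. The last two rows turn this spread into slow convergence.

\begin{Example}\label{slow}
For $n\geq3$ and $K\geq2$, let $T$ be a tensor with one positive entry for each monomial in
\[
(Tx^r)_i=\begin{cases}
x_1^{r-1}x_{i+1},&1\leq i\leq n-3,\\
x_1^{r-1}x_{n-1}+x_1^{r-1}x_n,&i=n-2,\\
Kx_i^r+x_1^r,&i=n-1,\,n.
\end{cases}
\]
Its graph is strongly connected, so $T$ is weakly irreducible.
\end{Example}

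\begin{Theorem}\label{sharp}
Let $m\geq2$ and $n\geq3$.
\begin{itemize}
\item[(i)] Apply Algorithm \ref{power} to $A=T+\sigma E$, where $T$ is given by Example \ref{slow} and $\sigma>0$. If $x^{(0)}_{n-1}\neq x^{(0)}_n$, then there is $C>0$ such that, for all $k$,
\[
\min\left\{d(x^{(k)},x^*),\;\alpha_A(x^{(k)})-\beta_A(x^{(k)})\right\}\geq C\left(1-2^rK^{-N}\right)^k.
\]
\item[(ii)] Even for $\sigma=1$, Theorem \ref{explicit}(i) becomes false if $\delta$ is replaced by $c\kappa^{-N'}$, where $N'<N$ and $c>0$ depend only on $m$ and $n$. In the same sense, $n-1$ is the least possible exponent for irreducible tensors.
\end{itemize}
\end{Theorem}

\pf Write $\rho:=\rho(T)$ and $x:=x^*$, with $x_1=1$. The last two eigenvalue equations read $(\rho-K)x_i^r=1$. So $\rho>K$ and $x_{n-1}=x_n$. The other equations give $x_{i+1}=\rho x_i^r$ for $i\leq n-3$ and $2x_n=\rho x_{n-2}^r$. Hence $2x_n=\rho^{1+r+\cdots+r^{n-3}}$, and
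\[
\rho-K=x_n^{-r}=2^r\rho^{1-N},\qquad\gamma:=\frac{K+\sigma}{\rho+\sigma}\geq1-\frac{\rho-K}{\rho}\geq1-2^rK^{-N}>0.
\]
Let $y^{(k)}:=(\rho+\sigma)^{-k/r}F_A^k(x^{(0)})$, which is a multiple of $x^{(k)}$. By monotonicity, these vectors stay between two fixed positive multiples of $x^*$. Subtracting the last two rows of the iteration, we find
\[
(y^{(k)}_n)^r-(y^{(k)}_{n-1})^r=\gamma^k\left((x^{(0)}_n)^r-(x^{(0)}_{n-1})^r\right).
\]
Now (i) follows, because every $y>0$ satisfies
\[
d(y,x^*)\geq\left|\log\frac{y_n}{y_{n-1}}\right|\quad\mbox{and}\quad
\alpha_A(y)-\beta_A(y)\geq y_1^r\left|y_n^{-r}-y_{n-1}^{-r}\right|.
\]

For $\sigma=1$ we have $\mu=1$ and $K+1<\kappa\leq K+2$, the upper bound being the largest row sum of $A$. If Theorem \ref{explicit}(i) holds for this tensor with some $\delta'$ in place of $\delta$, then (i) forces $1-\delta'\geq(1-2^rK^{-N})^{n-1}$. Thus $\delta'\leq(n-1)2^rK^{-N}$. Letting $K\to\infty$ proves the first part of (ii).

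For the second part, let $H$ be the irreducible matrix given by Example \ref{slow} with $r=1$. Define a tensor of order $m$ by $T_{ij\ldots j}:=H_{ij}$, with all other entries zero. It is irreducible, and in the coordinates $x^{[r]}$ its shifted power method is that of $H$, with the same $\kappa$. The preceding argument for $H$ gives $\delta'\leq2(n-1)K^{1-n}$. \ep

\begin{Remark}
For $m=3$, $n=10$ and $K=2$, we have $N=511$. Example \ref{slow} is then a tensor with $13$ nonzero entries, each equal to $1$ or $2$, whose linear convergence factor is at least $1-2^{-509}$ for every shift and almost every starting point. For irreducible tensors of the same size, the exponent is $9$.
\end{Remark}

\section{Finding a Perron pair of a general nonnegative tensor}

In this section, $T$ is an arbitrary nonnegative tensor and $A:=T+\sigma E$ with $\sigma>0$. The partition of \cite{hhq} reduces the computation of $\rho(T)$ to Section 4. However, the Perron vector of a block, extended by zeros, need not be an eigenvector of $T$. We show how to find an index set on which Theorem \ref{conv} does produce one.

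Call a nonempty set $J\subseteq[n]$ {\em connected} if $|J|=1$ or $T_J$ is weakly irreducible. The union of two intersecting connected sets is connected. So the maximal connected sets $I_1,\ldots,I_p$, called {\em blocks}, form a partition of $[n]$. The procedure of \cite{hhq} starts from $[n]$ and repeatedly replaces a set $J$ by the strongly connected components of the graph of $T_J$. It never splits a connected set and it ends with connected sets, so it computes the blocks.

\begin{Theorem}\label{part}{\rm\cite[Section 5]{hhq}}
Every nonnegative tensor $T$ satisfies $\rho(T)=\max_j\rho(T_{I_j})$.
\end{Theorem}

A block $I$ is {\em basic} if $\rho(T_I)=\rho(T)$. A set $S$ is {\em closed} if $T_{ii_2\ldots i_m}=0$ whenever $i\notin S$ and $i_2,\ldots,i_m\in S$. For a closed set $S$, an eigenvector of $T_S$ extended by zeros is an eigenvector of $T$. The smallest closed set containing $I$ is denoted by $\cl I$. It is obtained from $I$ by repeatedly adding an index $i$ which has a positive entry $T_{ii_2\ldots i_m}$ with $i_2,\ldots,i_m$ already in the set.

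\begin{Lemma}\label{basic}
If $\rho(T_J)=\rho(T)$, then $J$ contains a basic block.
\end{Lemma}

\pf By Theorem \ref{part} for $T_J$, there is a connected set $J'\subseteq J$ with $\rho(T_{J'})=\rho(T)$. Let $I$ be the block containing $J'$. It is basic by Theorem \ref{pf}(ii), and we show that $I=J'$.

Let $u$ and $v$ be positive eigenvectors of $T_I$ and $T_{J'}$, respectively. Extend $v$ by zeros to $I$, and scale it so that $v\leq u$ with equality in some component. If $v_i=u_i$, then $i\in J'$ and
\[
(T_Iv^r)_i=\rho(T)v_i^r=\rho(T)u_i^r=(T_Iu^r)_i.
\]
The two sums must agree term by term. Hence $v_j=u_j$ for every arc $i\to j$ of $T_I$. Since $I$ is connected, $v=u$, and so $I=J'$. \ep

The existence statement in the next theorem is a tensor analogue of part of the Frobenius--Victory theorem for matrices (see \cite{sch}), and it is close to the criterion of Hu and Qi \cite{hq}. We give a direct proof.

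\begin{Theorem}\label{support}
Suppose that $T$ is a nonnegative tensor. Among its basic blocks, let $I$ be one for which $S:=\cl I$ has the fewest elements. Then $T_S$ has a positive eigenvector $x^*$ with eigenvalue $\rho(T)$, and the linearization $P$ of $A_S$ at $x^*$ satisfies $\tau(P^{|S|})<1$.
\end{Theorem}

\pf By Theorem \ref{pf}, $\rho(T_S)=\rho(T)$ and $T_S$ has a Perron vector $x^*$. Its extension by zeros is an eigenvector of $T$. Let $S'\subseteq S$ be its support. The eigenvalue equations outside $S'$ show that $S'$ is closed, and those in $S'$ show that $\rho(T_{S'})=\rho(T)$. By Lemma \ref{basic}, $S'$ contains a basic block, and hence the closure of that block. The choice of $I$ gives $S'=S$, so $x^*$ is positive.

Fix $t\in I$. In the graph of $A_S$, every index of $I$ has a path to $t$. Every index added in the construction of $\cl I$ has an arc to an earlier index, and so also has a path to $t$. Since $P$ has a positive diagonal, the column $t$ of $P^{|S|}$ is positive. \ep

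The spectral radii of the blocks are known only approximately, and several of them may coincide. The following algorithm never has to test them for equality.

\begin{Algorithm}\label{general} (Perron pair of a nonnegative tensor)
\begin{description}
\item[Step 0] Compute the blocks and number them so that $|\cl I_1|\leq\cdots\leq|\cl I_p|$. Start Algorithm \ref{power} for each $A_{I_j}$ at the vector of ones. Set ${\cal C}:=\{1,\ldots,p\}$ and $k:=0$.
\item[Step 1] Let $a_j$ and $b_j$ be the upper and lower bounds recorded at the $k$-th iterate for $A_{I_j}$. Set $\alpha_k:=\max_ja_j$ and $\beta_k:=\max_jb_j$. Remove from ${\cal C}$ every $j$ with $a_j<\beta_k$.
\item[Step 2] Let $j_k:=\min{\cal C}$ and $S:=\cl I_{j_k}$. If $k=0$ or $j_k\neq j_{k-1}$, set $u^{(k)}:=\one_S/|S|$. Otherwise, obtain $u^{(k)}$ from $u^{(k-1)}$ by one step of Algorithm \ref{power} for $A_S$, keeping zeros outside $S$.
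\item[Step 3] Advance the iteration on each block by one step, increase $k$ by one and return to Step 1.
\end{description}
\end{Algorithm}

Each round uses every entry of $A$ at most twice, once in a block and once in $A_S$.

\begin{Theorem}\label{final}
Suppose that $T$ is a nonnegative tensor, and let $\nu$ be the largest size of a block. Then Algorithm \ref{general} is well defined, and the following hold.
\begin{itemize}
\item[(a)] We have $\beta_k-\sigma\leq\rho(T)\leq\alpha_k-\sigma$ for all $k$. If $\nu=1$, then $\alpha_k=\beta_k$. If $\nu\geq2$, then
\[
\log\frac{\alpha_k}{\beta_k}\leq2\kappa^{rN}(1-\delta)^{\lfloor k/(\nu-1)\rfloor},
\]
where $\kappa$, $N$ and $\delta$ are given by \eqref{const} with $\nu$ in place of $n$.
\item[(b)] The index $j_k$ changes at most $p-1$ times, and $u^{(k)}$ converges R-linearly to a Perron vector $u^*$ of $T$. Let $S$ be the support of $u^*$, and let $P$ be the linearization of $A_S$ at $u^*$. Then $\tau(P^{|S|})<1$. Counted from the last change of $j_k$, the iterates on $S$ satisfy \eqref{new} for every $\theta\in(0,1)$ and $M$ with $\tau(P^M)\leq\theta$.
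\end{itemize}
\end{Theorem}

\pf In every round, $b_j\leq\rho(T_{I_j})+\sigma\leq a_j$, with equalities if $|I_j|=1$. By Theorem \ref{part}, $\beta_k\leq\rho(A)\leq\alpha_k$. A basic block has $a_j\geq\rho(A)\geq\beta_k$ and is never removed. So ${\cal C}$ stays nonempty, and the algorithm is well defined.

Let $I_j$ be a block of size $n_j\geq2$, with constants $\kappa_j$, $N_j$ and $\delta_j$. Lemma \ref{column} bounds the initial value of $\Phi$ by $\kappa_j^{rN_j}$. Theorems \ref{conv}(ii) and \ref{explicit}(i) then give
\[
\log\frac{a_j}{b_j}\leq2\kappa_j^{rN_j}(1-\delta_j)^{\lfloor k/(n_j-1)\rfloor}.
\]
Here $n_j\leq\nu$, $\kappa_j\leq\kappa$, $N_j\leq N$ and $\delta_j\geq\delta$. Since $\alpha_k/\beta_k\leq\max_ja_j/b_j$, this proves (a).

If $I_j$ is not basic, then $a_j\to\rho(A_{I_j})<\rho(A)=\lim_k\beta_k$. So $j$ is removed after finitely many rounds. The sequence $j_k$ is therefore nondecreasing and eventually equal to the least index of a basic block. By the numbering in Step 0, this block satisfies the assumption of Theorem \ref{support}. From the last change of $j_k$ on, Step 2 is Algorithm \ref{power} for $A_S$, where $S$ is the closure of this block. Theorems \ref{support} and \ref{conv}(i) show that its iterates satisfy \eqref{new} and converge R-linearly in $d$ to a positive eigenvector of $T_S$ for $\rho(T)$. They also converge R-linearly in norm, since $\|x-y\|_\infty\leq d(x,y)$ for positive probability vectors $x,y$. As $S$ is closed, the limit extended by zeros is a Perron vector of $T$. \ep

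\begin{Example}
Let $m=n=3$, $\sigma=1$ and
\[
Tx^2=\left(2x_1^2+x_2x_3,\;\;2x_2^2,\;\;4x_1^2+x_2^2+x_3^2\right)^T.
\]
The blocks are singletons, $\rho(T)=2$, and both $\{1\}$ and $\{2\}$ are basic. Neither $(1,0,0)^T$ nor $(0,1,0)^T$ is an eigenvector. There is no positive eigenvector either, so the convergence results of \cite{hq,lins} do not apply to $T$. We have $\cl\{1\}=\{1,3\}$ and $\cl\{2\}=\{1,2,3\}$. Algorithm \ref{general} discards $\{3\}$ in its first round, selects $S=\{1,3\}$ and converges to $(\frac13,0,\frac23)^T$. The rows of $P$ are $(1,0)$ and $(\frac13,\frac23)$. Hence each step multiplies $\Phi$ by at most $\tau(P)=\frac23$.
\end{Example}

\section{Conclusions and remarks}

For a strictly nonnegative tensor with a positive eigenvector, we showed that the global contraction of the power method, measured by $\Phi_\theta$, is determined exactly by one Markov chain. This gave explicit constants for all weakly irreducible tensors. For $n\geq3$, the best exponent of $\kappa$ is $1+(m-1)+\cdots+(m-1)^{n-2}$ for this class and $n-1$ for irreducible tensors. We also extended the partition algorithm of \cite{hhq} so that it finds a Perron vector of every nonnegative tensor.

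Two limitations should be noted. The lower bounds in Theorem \ref{sharp} concern the linear rate of the power method, and not the complexity of computing $\rho(T)$ by other methods. Also, the rate of the vectors in Theorem \ref{final}(b) cannot be bounded in terms of $m$, $n$ and $\kappa$ alone, as a $2\times2$ triangular matrix with nearly equal diagonal entries shows. It would be interesting to determine the best exponent for symmetric tensors, and to decide whether the factor $\log\kappa$ in Theorem \ref{explicit}(ii) is needed.

\begin{thebibliography}{99}

\bibitem{cpz} K.C. Chang, K. Pearson and T. Zhang, Perron--Frobenius theorem for nonnegative tensors, {\it Commun. Math. Sci.} 6 (2008) 507--520.

\bibitem{fg} S. Friedland and S. Gaubert, Complexity of geometric programming in the Turing model and application to nonnegative tensors, arXiv:2301.10637.

\bibitem{fgh} S. Friedland, S. Gaubert and L. Han, Perron--Frobenius theorem for nonnegative multilinear forms and extensions, {\it Linear Algebra Appl.} 438 (2013) 738--749.

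\bibitem{gq} S. Gaubert and Z. Qu, Dobrushin ergodicity coefficient for Markov operators on cones, and beyond, arXiv:1302.5226.

\bibitem{hhq} S. Hu, Z.-H. Huang and L. Qi, Finding the spectral radius of a nonnegative tensor, arXiv:1111.2138.

\bibitem{hq} S. Hu and L. Qi, A necessary and sufficient condition for existence of a positive Perron vector, arXiv:1511.07759.

\bibitem{k} J.F.C. Kingman, A convexity property of positive matrices, {\it Quart. J. Math.} 12 (1961) 283--284.

\bibitem{lins} B. Lins, Convergence of iterates in nonlinear Perron--Frobenius theory, arXiv:2207.14098.

\bibitem{lzi} Y. Liu, G. Zhou and N.F. Ibrahim, An always convergent algorithm for the largest eigenvalue of an irreducible nonnegative tensor, {\it J. Comput. Appl. Math.} 235 (2010) 286--292.

\bibitem{lc} H. Lv and M. Chen, Algorithm and linear convergence of the H-spectral radius of weakly irreducible quasi-positive tensors, {\it Open Math.} (2025), doi:10.1515/math-2025-0194.

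\bibitem{nqz} M. Ng, L. Qi and G. Zhou, Finding the largest eigenvalue of a nonnegative tensor, {\it SIAM J. Matrix Anal. Appl.} 31 (2009) 1090--1099.

\bibitem{n88} R.D. Nussbaum, Hilbert's projective metric and iterated nonlinear maps, {\it Mem. Amer. Math. Soc.} 75 (1988).

\bibitem{n94} R.D. Nussbaum, Finsler structures for the part metric and Hilbert's projective metric and applications to ordinary differential equations, {\it Differential Integral Equations} 7 (1994) 1649--1707.

\bibitem{sch} H. Schneider, The influence of the marked reduced graph of a nonnegative matrix on the Jordan form and on related properties: a survey, {\it Linear Algebra Appl.} 84 (1986) 161--189.

\bibitem{sen} E. Seneta, {\it Non-negative Matrices and Markov Chains}, 2nd ed., Springer, New York, 1981.

\bibitem{sp} W. Specht, Zur Theorie der elementaren Mittel, {\it Math. Z.} 74 (1960) 91--98.

\bibitem{yy} Y. Yang and Q. Yang, Further results for Perron--Frobenius theorem for nonnegative tensors, {\it SIAM J. Matrix Anal. Appl.} 31 (2010) 2517--2530.

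\bibitem{yy2} Y. Yang and Q. Yang, On some properties of nonnegative weakly irreducible tensors, arXiv:1111.0713.

\bibitem{zq} L. Zhang and L. Qi, Linear convergence of an algorithm for computing the largest eigenvalue of a nonnegative tensor, {\it Numer. Linear Algebra Appl.} 19 (2012) 830--841.

\bibitem{zqx} L. Zhang, L. Qi and Y. Xu, Linear convergence of the LZI algorithm for weakly positive tensors, {\it J. Comput. Math.} 30 (2012) 24--33.

\end{thebibliography}

\end{document}
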